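# On the Price of Feasibility in Distributed Online Constrained Optimization over Unreliable Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed online convex optimization with separable costs and fixed coupled constraints. The network is undirected, and its links fail independently at random except in every $Q$-th round ($Q=\infty$ is allowed). Costs are chosen in advance, messages are unrestricted, and violation is the accumulated distance to the feasible set. For every nontrivial feasible set and connected graph, we find the minimax expected regret under an expected violation budget $V$, up to factors independent of $V$, $Q$ and the horizon $T$. If joint moves of two neighbors span all feasible directions, the regret is $\Theta(\sqrt T)$ even for $V=0$. Otherwise it is $\Theta\big(\sqrt{T\min\{Q,T,\log(2+\sqrt T/V)\}}\big)$. In this second case, for $Q=\infty$, regret $O(\sqrt T)$ forces violation $\Omega(\sqrt T)$, bounded violation costs $\Theta(\sqrt{T\log T})$ regret, and zero violation costs linear regret. When moreover the feasible set is a segment and links fail with probability at most $1/2$, we find the exact leading constant on every graph. With at least three agents and Slater margin $\sigma$, the worst-case regret at zero violation is $\Theta\big(\sqrt{T\min\{Q,T,1/\sigma\}}\big)$.

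## I. Introduction

Agents that share a resource must often change their decisions together. A router that diverts traffic, for instance, needs its relays to follow. When costs change over time such moves never stop, and on a wireless network they must be arranged over links that sometimes fail.

Lee and Zavlanos [1] posed this as online optimization with separable costs and a coupled constraint $\sum_i g_i(x_i)\preceq0$. Assuming bounded dual iterates, they proved $O(\sqrt T)$ bounds on regret and on smoothly penalized violation, with constants that grow with the connectivity period $Q$. Their model has three features that matter here. Slack in one round does not cancel violation in another. Slater's condition is not assumed. In their routing experiment, random channels decide which links work.

Later work removed the boundedness assumption and allowed time-varying constraints, for a violation measure that permits cancellation [2], [3]. Non-cancelling violation is treated in [4] for constraints common to all agents. For pairwise constraints and random link failures, [5] obtains $O(\sqrt T)$ regret and $O(T^{3/4})$ violation. A centralized learner can have $O(\sqrt T)$ regret with $O(1)$ non-cancelling violation [6], or with none if it projects. The decentralized lower bounds in [7], [8] multiply $\sqrt T$ by a network or delay factor. Methods that stay feasible on static problems appear in [9], [10].

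In this paper, we determine how far any algorithm can improve the guarantees of [1] when links fail at random. The lower bounds hold even with public constraints, shared randomness and unlimited messages.

1. Proposition 1 gives the regret–violation frontier, up to constants, for every feasible set, graph and power penalty. A linear-algebraic test separates two cases. In the hard case and for large $Q$, the best violation compatible with $O(\sqrt T)$ regret has order $\sqrt T$ for the linear penalty and order $1$ for the quadratic one.
2. Proposition 2 gives the exact leading constant for segments in the hard case, with the linear penalty, $Q=\infty$ and failure probability at most $1/2$. The graph enters through a cut parameter that can be much larger than its minimum cut.
3. Proposition 3 shows that strict feasibility does not remove the obstruction. Zero violation can cost a factor $\sigma^{-1/2}$, where $\sigma$ is the Slater margin.

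To our knowledge, these are the first lower bounds for this problem that grow faster than $\sqrt T$ on a fixed network of constant expected delay. They apply to the routing constraints of [1] at capacity.

The closest ideas come from the coordinated attack problem [11]–[13], from which we take the method of chaining executions that some agent cannot distinguish. Fraigniaud, Patt-Shamir and Rajsbaum [14] study one-shot agreement under independent message losses on complete graphs, and find the optimal expected disagreement for two processes. Lemma 5 gives a bound with the sharp exponent on every graph, for symmetric failures. Its proof uses path congestion in the spirit of [15]. We also borrow block adversaries and interleaving from delayed prediction [16], local clocks from network synchronizers [17], and constraint tightening from [18].

Section II recalls two centralized methods, and Section III states the model and a routing example. Section IV gives the algorithms, Section V proves the main results, and Section VI concludes. Lemmas are proved in the Appendix.

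## II. Preliminaries

### A. Notation

Norms are Euclidean, a prime denotes transposition, and logarithms are natural. The block of a vector $x$ that belongs to agent $i$ is $x_i$ or $[x]_i$. The positive constants $c,C$ may change from line to line and never depend on $T$, $Q$ or $V$. We write $\asymp$ for equality up to such constants.

### B. Two Centralized Methods

Let $\mathcal X$ be compact and convex, and let the convex costs $f_t$ have gradients of norm at most $\sqrt N$. Put $z_t=x^\circ\in\mathcal X$ for $t\le0$, and $z_t=P_{\mathcal X}[z_{t-1}-\alpha\nabla f_t(z_{t-1})]$ for $t\ge1$. By [19],

$$
\sum_{t=1}^Tf_t(z_{t-1})-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x)\le\frac{\operatorname{diam}(\mathcal X)^2}{2\alpha}+\frac{\alpha NT}2,\qquad \|z_t-z_{t-1}\|\le\alpha\sqrt N. \tag{1}
$$

For exact constants we use Cover's strategy [20], together with a bound on its movement.

**Lemma 1.** *For each horizon $n$, there is a deterministic rule that selects $w_k\in[-1,1]$ from $a_1,\dots,a_{k-1}\in[-1,1]$, such that $w_1=0$ and*

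$$
\sum_{k=1}^n a_kw_k+\Big|\sum_{k=1}^n a_k\Big|\le(1+o(1))\sqrt{2n/\pi},\qquad \sum_{k<n}|w_{k+1}-w_k|\le C\sqrt n .
$$

## III. Problem Formulation and Application

The $N\ge2$ agents are the vertices of a connected undirected graph $\mathcal G$ with link set $\mathcal E$. Let $H_t\subseteq\mathcal E$ be the set of links that work in round $t$.

**Assumption 1.** Fix $p\in(0,1)$ and $Q\in\{1,2,\dots,\infty\}$. If $t$ is a multiple of $Q$, then $H_t=\mathcal E$. In all other rounds, each link fails with probability $p$, independently across links and rounds. Both endpoints of a link observe whether it worked.

Give weight $1/N$ to each working link and put the remainder on the diagonal. For finite $Q$, every realization then satisfies the network assumption of [1] with the same $Q$.

### A. Online Optimization with a Violation Budget

**Assumption 2.** Each $X_i\subset\mathbb R^{n_i}$ is compact and convex, and each $g_i$ is continuous and componentwise convex. With $X=\prod_iX_i$ and $g(x)=\sum_ig_i(x_i)$, the set $\mathcal X=\{x\in X:g(x)\preceq0\}$ has more than one point. The costs $f_{i,t}$ are convex and differentiable, satisfy $\|\nabla f_{i,t}\|\le1$ on $X_i$, and are fixed before play begins.

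In round $t$, agent $i$ chooses $x_{i,t}\in X_i$, observes the function $f_{i,t}$, and exchanges one message over each working link. Messages are composed before $H_t$ is observed. The agents know $\mathcal G,p,Q,T$ and the constraints, and may share a random seed.

An agent's *view* is everything it has observed. Messages are unrestricted, so we may assume that each message is the sender's whole view.

Let $f_t(x)=\sum_if_{i,t}(x_i)$ and $d(x)=\operatorname{dist}(x,\mathcal X)$. For a fixed $r\ge1$, define

$$
\mathcal R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x),\qquad \mathcal D_r(T)=\sum_{t=1}^Td(x_t)^r .
$$

Let $R_r(T,V)$ be the infimum of the worst-case expected regret over all algorithms that satisfy $\mathsf E\mathcal D_r(T)\le V$ on every cost sequence.

The violation in [1] is $\|\sum_t\mathcal F(g(x_t))\|$ for a penalty $\mathcal F$. Suppose that the $X_i$ are polytopes and the $g_i$ are affine. Hoffman's bound [21] gives $d(x)\asymp\|[g(x)]_+\|$ on $X$. That violation is then equivalent to $\mathcal D_1$ for $\mathcal F=[\cdot]_+$. It is equivalent to $\mathcal D_2$ for the one-sided Huber penalty, which meets the smoothness assumption of [1].

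Define

$$
\mathcal L=\operatorname{span}(\mathcal X-\mathcal X),\qquad \mathcal L_e=\{v\in\mathcal L: v_i=0\text{ for all }i\notin e\},\quad e\in\mathcal E .
$$

We call the problem **bilateral** if $\sum_e\mathcal L_e=\mathcal L$.

Problems with a Slater point are bilateral, since then $\mathcal L=\prod_i\operatorname{span}(X_i-X_i)$. So is one scalar balance equation $\sum_ix_i=b$ with an interior solution. The consensus constraint $x_1=\dots=x_N$ is not bilateral when $N\ge3$.

### B. Application to Routing at Capacity

Consider the flow constraints of [1] on the cycle with links $12,13,24,34$. Only node 4 reaches the access point, and all rates equal one. Node $i$ spends a share $T_{ij}$ of its time sending to $j$, and its shares sum to at most one. Outflow minus inflow must be at least $1$ at node 1 and at least $0$ elsewhere. We allow arbitrary costs satisfying Assumption 2.

Adding the four constraints shows that node 4 always sends to the access point and that all four are tight. The feasible set is therefore the segment

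$$
T_{12}=T_{24}=\tfrac{1+u}2,\qquad T_{13}=T_{34}=\tfrac{1-u}2,\qquad |u|\le1, \tag{2}
$$

with no backward traffic. Any change moves nodes 1, 2 and 3 together, so the problem is not bilateral. At any smaller load it has a Slater point.

## IV. Online Distributed Algorithms

In each algorithm the agents reproduce a centralized trajectory from relayed costs. The algorithms differ in how the agents choose a point on that trajectory.

**Algorithm 1 (fixed delay $L\ge1$).** Let $a_{i,t}$ be the least $a\ge1$ such that agent $i$ knows $f_1,\dots,f_{t-a}$ when it decides in round $t$. The agent plays

$$
x_{i,t}=\big[z_{t-\max\{L,a_{i,t}\}}\big]_i .
$$

**Algorithm 2 (link clocks, for bilateral problems).** Fix an integer $B$ with $|\mathcal E|p^B\le1/10$. Each link has a clock $\theta_e$, initially zero. When $e$ works in round $t$, both endpoints set

$$
\theta_e\leftarrow\min\Big\{\big\lfloor t/(2B)\big\rfloor,\ 1+\min_{e'\cap e\ne\emptyset}\theta_{e'}\Big\}, \tag{3}
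$$

using the values held before the exchange. Let $\tau_{e,t}=2B(\theta_e-N)$, evaluated at the start of round $t$.

Take $x^\circ$ in the relative interior of $\mathcal X$, and take linear maps $\Pi_e:\mathcal L\to\mathcal L_e$ that sum to the identity. For a parameter $\gamma\in(0,1]$, play

$$
x_t=x^\circ+(1-\gamma)\sum_e\Pi_e\big(z_{\tau_{e,t}}-x^\circ\big). \tag{4}
$$

Block $i$ of (4) involves only the links at agent $i$.

**Algorithm 3 (leader link, for segments).** Suppose that $\mathcal X=\{x^\circ+uv:|u|\le1\}$, and that $S=\{i:v_i\ne0\}$ is not contained in a link. For $j\notin e$, let $\kappa(e,j)$ be the least number of links whose removal separates $j$ from both endpoints of $e$. Put

$$
\Gamma=\sum_i\|v_i\|,\qquad \kappa=\max_{e\in\mathcal E}\ \min_{j\in S\setminus e}\kappa(e,j), \tag{5}
$$

and let $e^*$ attain the maximum. Fix integers $M>L\ge1$.

The centralized trajectory $w_t$ runs one copy of Lemma 1, with horizon $\lceil T/M\rceil$, on each residue class modulo $M$. The input in round $t$ is the derivative of $u\mapsto f_t(x^\circ+uv)/\Gamma$ at $w_t$, and unused inputs are zero. Thus $w_t$ depends only on $f_1,\dots,f_{t-M}$. We set $w_t=0$ for $t\le0$.

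Let $K_s$ be the largest $k$ such that $f_1,\dots,f_k$ can be read from the two messages of the last exchange over $e^*$ up to round $s$. If there was no exchange, $K_s=0$. Both endpoints know $K_s$ and these costs at the end of round $s$.

Let $s_{i,t}$ be the largest $s\le t-L$ such that either $s\le0$, or agent $i$ holds the view that an endpoint of $e^*$ had at the end of round $s$. Let $b_t(k)$ be the least integer $b\ge0$ with $t-(b+1)M\le k$. Agent $i$ plays

$$
x_{i,t}=x_i^\circ+w_{t-b_{i,t}M}\,v_i,\qquad b_{i,t}=b_t(K_{s_{i,t}}). \tag{6}
$$

**Remark.** In all three algorithms, an agent stays at $x_i^\circ$ until it has heard from everyone. They therefore also run with private $(X_i,g_i)$, provided each agent is told its own block of $x^\circ$.

## V. Regret Analysis

Assumptions 1 and 2 hold throughout.

### A. Spread of Information

The constants in the next two lemmas depend only on $\mathcal G$ and $p$.

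**Lemma 2.** *Let $\psi(n)=(n+1)^Np^{n-N}$.*

*(a) In Algorithm 1, $a_{i,t}\le NQ$ and $\mathsf P(a_{i,t}>n)\le C\exp(-cn)$.*

*(b) In Algorithm 3 with $Q=\infty$, every $i\in S$ and $n\ge0$ satisfy*

$$
\mathsf P(s_{i,t}<t-L)\le\psi(L-1)^\kappa,\qquad \mathsf P(K_{s_{i,t}}<t-L-n)\le C\exp(-cn).
$$

**Lemma 3.** *Under (3), both endpoints of $e$ can compute $z_{\tau_{e,t}}$ in round $t$. Surely $\tau_{e,t}<t$ and $|\tau_{e,t}-\tau_{e',t}|\le2BN$ for all $e,e'$. Moreover, $\mathsf E[t-\tau_{e,t}]\le C$.*

### B. Indistinguishable Executions

Fix the seed and the history up to some round. A *record* lists the costs and working links of the next $k$ rounds, and so determines all views after those rounds.

**Lemma 4.** *Any record can be turned into any record with no working links, through distinct records, by first deleting working links one at a time and then replacing the costs of one agent at a time. This can be done so that each step changes the final views of at most the two endpoints of one link.*

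Lemma 4 passes through records in which every link fails, and these are very unlikely. The next lemma pays for only $\kappa$ failures per round.

**Lemma 5.** *Let $Q=\infty$ and $p\le1/2$, and let $S,\kappa$ be as in (5). Consider $n$ rounds during which each agent's costs are determined by its initial view. Afterwards, each $j\in S$ outputs a real function $u_j$ of its view. Put $\Delta=\max_{i,j\in S}|u_i-u_j|$. If two lists of initial views $\omega,\hat\omega$ differ at only one agent, then for every $j\in S$,*

$$
|\mathsf E_\omega u_j-\mathsf E_{\hat\omega}u_j|\le p^{-\kappa n}\big(\mathsf E_\omega\Delta+\mathsf E_{\hat\omega}\Delta\big).
$$

### C. Main Results

The lower bounds use random cost sequences. This is legitimate because the violation budget holds for every sequence, and hence on average.

For an integer $1\le L\le\min\{Q,T\}$, we can choose $n\ge T/(4L)$ disjoint *blocks* of $L$ consecutive rounds, each inside one period $\{jQ+1,\dots,(j+1)Q\}$. Within a block, every exchange before the last decision is subject to failure. Costs outside the blocks are zero. For independent uniform signs $s_1,\dots,s_n$, the second and fourth moments give

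$$
L\,\mathsf E\Big|\sum_bs_b\Big|\ge L\sqrt{n/3}\ge\sqrt{LT/12}. \tag{7}
$$

**Proposition 1.** *The following hold for all $T\ge1$, all $Q$ and all $V\ge0$, with constants depending only on $\mathcal G,p,X,\mathcal X,r$.*

*(a) If the problem is bilateral, then $R_r(T,V)\asymp\sqrt T$.*

*(b) Otherwise, with $Y=T^{1-r/2}/V$ (and $Y=\infty$ if $V=0$),*

$$
R_r(T,V)\asymp\sqrt{T\min\{Q,\ T,\ \log(2+Y)\}}.
$$

**Proof.** *Lower bounds.* Take a unit vector $q\in\mathcal L$. In case (b), take it orthogonal to every $\mathcal L_e$. Choose $\bar x\in\mathcal X$ so that $h(x)=q'(x-\bar x)$ maps $\mathcal X$ onto an interval $[-\beta,\beta]$, where $\beta>0$.

In block $b$, set

$$
f_{i,t}(x_i)=\xi_{i,t}\,q_i'(x_i-\bar x_i).
$$

Independently over $(i,t)$, the sign $\xi_{i,t}$ equals $s_b$ with probability $3/4$ and $-s_b$ otherwise. This noise lets every sign pattern occur, yet gives the agents nothing to predict except $s_b$. Indeed,

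$$
\mathsf Ef_t(x_t)=\tfrac12\mathsf E[s_bh(x_t)].
$$

Choose the comparator as a function of the signs $s_b$. By (7), the expected optimal cost is at most $-c_1\sqrt{LT}$, where $c_1=\beta/(2\sqrt{12})$. For $L=1$, the decision $x_t$ is independent of $s_b$. Hence $R_r(T,V)\ge c_1\sqrt T$ in both cases.

Now consider case (b), and let $P$ be the orthogonal projection onto $\mathcal L^\perp$. Among vectors supported on a link $e$, the kernel of $P$ is $\mathcal L_e$, on which $q'$ vanishes. So there is a constant $C_0$ such that, whenever $x$ and $\hat x$ differ only at the endpoints of one link,

$$
|h(x)-h(\hat x)|\le C_0\|P(x-\hat x)\|\le C_0\big(d(x)+d(\hat x)\big). \tag{8}
$$

Fix a round $t$ in block $b$, and condition on the seed and the history before the block. The decision is a function $x(\omega)$ of the record $\omega$ of the earlier rounds of the block. Every pattern of signs and links has probability at least $\rho^L$, where $\rho=4^{-N}\min\{p,1-p\}^{|\mathcal E|}$.

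Let $\omega^0$ be the record with all signs positive and no working links. Summing (8) along the chain of Lemma 4 gives, for every $\omega$,

$$
|h(x(\omega))-h(x(\omega^0))|\le2C_0\sum_{\hat\omega}d(x(\hat\omega))\le2C_0\rho^{-L}\,\mathsf E[d(x_t)\mid\text{past}].
$$

The point $x(\omega^0)$ is independent of $s_b$. Therefore $\mathsf Ef_t(x_t)\ge-C_0\rho^{-L}\mathsf Ed(x_t)$. Hölder's inequality gives $\mathsf E\mathcal D_1\le T^{1-1/r}V^{1/r}=\sqrt T\,Y^{-1/r}$, and so

$$
\mathsf E\mathcal R(T)\ge\sqrt T\big(c_1\sqrt L-C_0\rho^{-L}Y^{-1/r}\big). \tag{9}
$$

Let $L=\lfloor\min\{Q,T,\log Y/(r\log(1/\rho))\}\rfloor$, so that $\rho^{-L}Y^{-1/r}\le1$. If $L\ge\max\{1,(2C_0/c_1)^2\}$, then (9) is at least $\frac{c_1}2\sqrt{LT}$. Otherwise the minimum in (b) is bounded by a constant, and the bound $c_1\sqrt T$ suffices.

*Upper bound in (b).* Run Algorithm 1 with $\alpha=1/\sqrt{LT}$. By (1),

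$$
\|x_t-z_{t-L}\|\le C\alpha\sum_i(a_{i,t}-L)_+,\qquad \|z_{t-L}-z_{t-1}\|\le C\alpha L .
$$

Together with (1), Lemma 2(a) gives

$$
\mathsf E\mathcal R(T)\le C\sqrt{LT},\qquad \mathsf E\mathcal D_r(T)\le CT^{1-r/2}\exp(-cL).
$$

The violation is zero if $L\ge NQ$. Thus $L=\min\{NQ,\lceil C'\log(2+Y)\rceil\}$ meets the budget when $C'$ is a large enough constant. Always playing $x^\circ$ gives the remaining bound $CT$.

*Upper bound in (a).* Run Algorithm 2 with $\alpha=1/\sqrt T$, and fix a link $e_0$. By Lemma 3 and (1), surely

$$
x_t=(1-\gamma)z_{\tau_{e_0,t}}+\gamma x^\circ+\epsilon_t,\qquad \epsilon_t\in\mathcal L,\quad\|\epsilon_t\|\le C_1\alpha .
$$

Let $\mathcal X$ contain the ball of radius $\varrho$ about $x^\circ$ in $x^\circ+\mathcal L$, and take $\gamma=\min\{1,C_1\alpha/\varrho\}$. If $\gamma=1$, then $x_t=x^\circ$. Otherwise $x_t$ is a convex combination of the feasible points $z_{\tau_{e_0,t}}$ and $x^\circ+\epsilon_t/\gamma$. So the violation is zero. Lemma 3 also gives $\mathsf E\|x_t-z_{t-1}\|\le C\alpha$, and (1) yields regret $C\sqrt T$. ∎

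**Remark.** In case (b), expected regret at most $A\sqrt T$ forces

$$
V\ge T^{1-r/2}\exp(-CA^2)\qquad\text{whenever }\min\{Q,T\}>CA^2 .
$$

For polyhedral problems, the $O(\sqrt T)$ violation bound of [1] can thus be lowered to $O(1)$ for the Huber penalty. With regret $O(\sqrt T)$ uniformly in $Q$, it cannot be lowered to $o(1)$. For the unsmoothed penalty, the order $\sqrt T$ is optimal. In particular, the centralized guarantee of [6] is unattainable in case (b) with $Q=\infty$.

**Proposition 2.** *Let $\mathcal X$ be a segment, let the problem be non-bilateral, and define $\Gamma,\kappa$ by (5). Let $Q=\infty$ and $p\le1/2$. Suppose that $V_T>0$, and that $\ell_T=\log(\sqrt T/V_T)$ satisfies $\ell_T\to\infty$ and $\ell_T=o(T)$. Then*

$$
R_1(T,V_T)=(1+o(1))\,\Gamma\sqrt{\frac{2\,T\,\ell_T}{\pi\,\kappa\log(1/p)}}.
$$

**Proof.** *Lower bound.* Fix $\delta\in(0,1)$. Use $n=\lfloor T/L\rfloor$ blocks of length $L=\lfloor\ell_T/(\kappa\log(1/p))\rfloor$. Both $n$ and $L$ tend to infinity.

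For each block, draw $\zeta_b\in\{\pm1\}^S$ independently. With probability $1-\delta$ all its entries equal one uniform sign, and otherwise it is uniform. Each pattern has probability at least $\delta2^{-N}$. For $i\in S$, put

$$
u_i(x_i)=\frac{v_i'(x_i-x_i^\circ)}{\|v_i\|^2},\qquad f_{i,t}=\zeta_{i,b}\|v_i\|\,u_i .
$$

The other costs vanish. We reveal $\zeta_{i,b}$ to agent $i$ at the start of the block, which can only help the algorithm. The $u_i$ agree on $\mathcal X$, so $\Delta\le Cd(x_t)$.

Condition on the seed and the history before the block. Change a pattern $\zeta$ into the all-positive pattern $\mathbf 1$, one entry at a time. Lemma 5 gives

$$
\big|\mathsf E[u_i\mid\zeta]-\mathsf E[u_i\mid\mathbf 1]\big|\le2p^{-\kappa L}\sum_{\hat\zeta}\mathsf E[\Delta\mid\hat\zeta]\le C_\delta\,p^{-\kappa L}\,\mathsf Ed(x_t).
$$

Each $\zeta_{i,b}$ has mean zero. The algorithm's expected total cost is therefore at least $-C_\delta p^{-\kappa L}V_T\ge-C_\delta\sqrt T$.

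The optimal cost is $-L|\sum_bZ_b|$, where $Z_b=\sum_i\zeta_{i,b}\|v_i\|$. These variables are i.i.d., bounded and centered, with variance at least $(1-\delta)\Gamma^2$. The central limit theorem and uniform integrability give

$$
\mathsf E\mathcal R(T)\ge(1-o(1))\,\Gamma\sqrt{2(1-\delta)LT/\pi}-C_\delta\sqrt T .
$$

Let $T\to\infty$ and then $\delta\to0$.

*Upper bound.* Run Algorithm 3 with

$$
L=\big\lceil(1+\delta)\ell_T/(\kappa\log(1/p))\big\rceil,\qquad M=L+\lceil\sqrt L\rceil .
$$

By convexity and Lemma 1, the trajectory $x^\circ+w_tv$ has regret at most $(1+o(1))\Gamma\sqrt{2MT/\pi}$. The numbers $\nu_t=|w_t-w_{t-M}|$ do not depend on the link failures, and $\sum_{t\le T}\nu_t\le C\sqrt{MT}$. For $i\in S$,

$$
|w_{t-b_{i,t}M}-w_t|\le\sum_{a\ge0}\mathbb 1\{b_{i,t}>a\}\,\nu_{t-aM}. \tag{10}
$$

Lemma 2(b) gives $\mathsf P(b_{i,t}>a)\le C\exp(-c((a+1)M-L))$. Playing (6) therefore adds at most $C\sqrt{MT}\exp(-c(M-L))=o(\sqrt{MT})$ to the expected regret.

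For the violation, compare $x_t$ with the feasible point $x^\circ+w_{t-\bar bM}v$, where $\bar b=b_t(K_{t-L})\le b_{i,t}$. Agent $i$ matches this point unless $s_{i,t}<t-L$. In that event, its error is at most $\|v_i\|$ times the right side of (10). By Lemma 2(b), for large $L$,

$$
\mathsf E\mathcal D_1\le C\sqrt{MT}\sum_{a\ge0}\min\{\psi(L-1)^\kappa,\ C\exp(-ca)\}\le\sqrt T\,L^{C}p^{\kappa L}.
$$

The last expression is at most $V_TL^C\exp(-\delta\ell_T)$, which is below $V_T$ for large $T$. Again let $\delta\to0$. ∎

**Remark.** In the routing example (2), $\kappa=2$ and $\Gamma=1+2^{-1/2}$. For $Q=\infty$, $p\le1/2$ and any fixed budget $V>0$, the minimax regret is

$$
(1+o(1))\,(1+2^{-1/2})\sqrt{\frac{T\log T}{2\pi\log(1/p)}}.
$$

The exponent for averaging over failing links is set by the ordinary minimum cut [22], but $\kappa$ can be much larger. For the scalar consensus constraint on two $m$-cliques joined by a bridge, the minimum cut is $1$ and $\kappa=m-1$. Both ends of the bridge see it fail, so its failure need not cause disagreement.

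Problems with a Slater point fall under case (a). The next result gives the worst-case size of the constant in that case.

**Proposition 3.** *Let $N\ge3$ and $0<\sigma\le1$. Consider all problems in which each $X_i$ has diameter at most $3$, each component of $g_i$ is $2$-Lipschitz, and $g(x^\circ)\preceq-\sigma\mathbf 1$ for some $x^\circ\in X$. The supremum of $R_1(T,0)$ over these problems is*

$$
\Theta\Big(\sqrt{T\min\{Q,\ T,\ 1/\sigma\}}\Big),
$$

*with constants depending only on $\mathcal G$ and $p$. Affine constraints attain the lower bound.*

**Proof.** *Upper bound.* Algorithm 1 with $L=NQ$ gives $C\sqrt{QT}$, and constant play gives $CT$. For the third bound, assign to each agent an incident link $e(i)$, run the clocks (3), and play

$$
x_{i,t}=(1-\gamma)\big[z_{\tau_{e(i),t}}\big]_i+\gamma x_i^\circ .
$$

By Lemma 3, the vector with blocks $[z_{\tau_{e(i),t}}]_i$ is surely within $C\alpha$ of $\mathcal X$. Convexity gives $g(x_t)\preceq((1-\gamma)C_2\alpha-\gamma\sigma)\mathbf 1$ for a constant $C_2$. Thus $\gamma=\min\{1,C_2\alpha/\sigma\}$ ensures feasibility. The expected regret is at most $C(1/\alpha+\alpha T/\sigma)$, and we take $\alpha=\sqrt{\sigma/T}$.

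*Lower bound.* Let $x_i=(u_i,y_i)\in[-1,1]\times[0,1]$. For all $i\ne j$, impose

$$
u_i-u_j\le\sigma y_j,\qquad y_i-y_j\le\sigma y_j .
$$

The point with every $x_i=(0,1)$ has margin $\sigma$. Write $m(x)=\max_iy_i$. If two feasible points $x,\hat x$ agree at some agent, then

$$
m(\hat x)\le(1+\sigma)m(x),\qquad |u_1-\hat u_1|\le\sigma\big(m(x)+m(\hat x)\big). \tag{11}
$$

In block $b$, give agent 1 the cost $\frac12(s_bu_1+y_1)$, and give the others zero cost. Points with $y=0$ and all $u_i$ equal are feasible. By (7), the expected optimal cost is at most $-\frac12\sqrt{LT/12}$.

Take $L=\lfloor\min\{Q,T,1/(4\sigma|\mathcal E|)\}\rfloor$, and first suppose that $L\ge1$. Fix a round in block $b$, and condition on the seed and the history before the block. Since $V=0$, almost surely every possible record $\omega$ leads to a feasible decision.

Lemma 4 joins $\omega$ to the record $\omega^0$ with positive sign and no working links, in $J\le L|\mathcal E|$ steps. As $N\ge3$, each step leaves some agent's decision unchanged. We have $m(x(\omega))\le(1+\sigma)y_1(\omega)$ and $\sigma L|\mathcal E|\le1/4$. So (11) gives

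$$
|u_1(\omega)-u_1(\omega^0)|\le2\sigma J(1+\sigma)^{J+1}y_1(\omega)\le y_1(\omega).
$$

Hence $\mathsf E[s_bu_1+y_1]\ge\mathsf E[s_bu_1(\omega^0)]=0$, and the expected regret is at least $\frac12\sqrt{LT/12}$.

If $L=0$, then $1/\sigma<4|\mathcal E|$, and we use blocks of length one instead. The decision is then independent of $s_b$, so the expected cost is again nonnegative. ∎

## VI. Conclusions and Future Work

Over randomly failing links, the price of feasibility depends on whether pairs of neighbors can generate all feasible motion. If they can, zero violation is compatible with $O(\sqrt T)$ regret. If they cannot, each constant-factor reduction of the violation below $\sqrt T$ adds order $T$ to the squared regret, until that reaches order $T\min\{Q,T\}$.

Our matching algorithms relay whole cost functions, and we have not shown that messages as short as those of [1] suffice. The exact constant remains open for higher-dimensional feasible sets and for $p>1/2$.

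## Appendix

### A. Proof of Lemma 1

Let $W_m$ be a sum of $m$ independent uniform signs. Put $\Phi_k(y)=\mathsf E|y+W_{n-k}|$ and $A_k=a_1+\dots+a_k$. With $\operatorname{clip}$ denoting projection onto $[-1,1]$, set

$$
w_k=\tfrac12\big[\Phi_k(A_{k-1}-1)-\Phi_k(A_{k-1}+1)\big]=-\mathsf E\operatorname{clip}(A_{k-1}+W_{n-k}).
$$

Symmetry gives $w_1=0$. By convexity,

$$
\Phi_k(A_k)\le\tfrac{1+a_k}2\Phi_k(A_{k-1}+1)+\tfrac{1-a_k}2\Phi_k(A_{k-1}-1)=\Phi_{k-1}(A_{k-1})-a_kw_k .
$$

Summing gives $\sum_ka_kw_k+|A_n|\le\mathsf E|W_n|=(1+o(1))\sqrt{2n/\pi}$.

Write $W_{n-k}$ as $W_{n-k-1}$ plus one sign. The clipped values that define $w_k$ and $w_{k+1}$ then coincide unless $|A_{k-1}+W_{n-k-1}|<2$. This event has probability at most $C/\sqrt{n-k}$. Summing over $k$ proves the second claim. ∎

### B. Proof of Lemma 2

Follow a piece of information along a fixed simple path. In each round it advances if the next link works. It therefore fails to arrive within $n$ exchanges with probability at most

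$$
\mathsf P(\operatorname{Bin}(n,1-p)<N)\le\psi(n)\le C\exp(-cn).
$$

It surely arrives within $NQ$ exchanges. A union bound over senders proves (a).

For (b), an endpoint of $e^*$ has $s_{i,t}=t-L$. For any other $i\in S$, Menger's theorem gives $\kappa$ link-disjoint paths from $e^*$ to $i$. These paths behave independently during the $L-1$ exchanges after round $t-L$. This proves the first bound.

One path alone gives $\mathsf P(s_{i,t}<t-L-n)\le C\exp(-cn)$. Also $\mathsf P(K_s<s-n)\le C\exp(-cn)$. Indeed, $K_s\ge s-n$ holds if all costs up to round $s-n$ reach one endpoint within the next $\lfloor n/2\rfloor$ rounds, and $e^*$ then works at least once by round $s$. Since $K_s$ is nondecreasing, these two estimates, each applied with about $n/2$ in place of $n$, prove the second bound. ∎

### C. Proof of Lemma 3

We first show by induction that clocks never decrease and that clocks of adjacent links differ by at most one. If this holds before an exchange, both terms in (3) are at least $\theta_e$. Afterwards, $\theta_e$ is at most one plus the old value of any adjacent clock, whether or not $e$ worked. This completes the induction. Any two clocks thus differ by at most $N$, and the first term in (3) gives $\tau_{e,t}<t$.

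Next, fix $k\ge1$. We claim that if $\theta_e\ge k+j$, then both endpoints know the costs through round $2Bk$ of all agents within distance $j$ of $e$. For $j=0$, the link must have worked in some round $t\ge2Bk$. For $j\ge1$, consider the exchange that first raised $\theta_e$ to at least $k+j$. Every adjacent clock was already at least $k+j-1$. By induction on $j$, the two messages of that exchange together contained the required costs. Taking $j=N$ shows that $z_{\tau_{e,t}}$ can be computed.

Finally, divide time into frames of $B$ rounds. Let $m_j$ be the smallest clock after frame $j$, and put $\Lambda_j=j/2-m_j\ge0$. With probability at least $0.9$, independently of the past, every link works during frame $j+1$. In that event $m_{j+1}\ge\min\{\lfloor j/2\rfloor,m_j+1\}$, so $\Lambda_{j+1}\le\max\{1,\Lambda_j-\frac12\}$. In any event $\Lambda_{j+1}\le\Lambda_j+\frac12$. Therefore

$$
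\mathsf E\exp(\Lambda_{j+1})\le3+0.72\,\mathsf E\exp(\Lambda_j),
$$

and $\mathsf E\Lambda_j$ is bounded uniformly in $j$. For $j=\lfloor(t-1)/B\rfloor$ we have $t-\tau_{e,t}\le B+2B\Lambda_j+2BN$, which proves the last claim. ∎

### D. Proof of Lemma 4

Always delete a link from the latest round that still has a working link. Messages of that round are composed before the link states are seen, and no later message is delivered. So only the two endpoints notice the deletion.

Once no link works, replacing one agent's costs changes only that agent's view, and every agent is an endpoint of some link. Skip the agents whose costs already agree with the target. Then no record repeats. ∎

### E. Proof of Lemma 5

By (5), for each link $e$ there is a set of agents $A_e$ that avoids $e$, contains some $j_e\in S$, and has at most $\kappa$ boundary links. Enlarge its boundary to a set $C_e$ of exactly $\kappa$ links.

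Let $\mu$ be the law of one round's working links, and let $\mu_e$ be $\mu$ conditioned on all of $C_e$ failing. Add one more label $*$, with $\mu_*=\mu$ and $j_*=j$.

*Step 1: one round.* For any labels $a,b$, we construct a random path $H^0,\dots,H^m$ of link sets with the following properties:

- $H^0$ has law $\mu_a$, and $H^m$ has law $\mu_b$.
- Consecutive sets differ in one link.
- The expected number of visits to each set $H$ is at most $p^{-\kappa}\mu(H)$.

For $a=b=*$, take $m=0$.

For $a=*$ and $b=e$, draw $H^0$ from $\mu$ and delete its links in $C_e$ one at a time. The path visits $H$ at most once, and only if $H^0$ agrees with $H$ outside $C_e$. Since $1-p\ge p$, this event has probability at most $p^{-\kappa}\mu(H)$. Reversing the path handles $a=e$ and $b=*$.

For two links $a,b$, match $C_a\setminus C_b$ with $C_b\setminus C_a$ in pairs $(c_l,c_l')$. Draw $H^0$ from $\mu_a$. For each pair in turn with $c_l'\in H^0$, first add $c_l$ and then delete $c_l'$. The last set has law $\mu_b$, and no set repeats.

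Any visited set $H$ determines $H^0$, because $c_l'\in H^0$ exactly when $H$ meets the pair. We now compare the factors of $\mu(H)$ and $\mu_a(H^0)$:

- A pair that $H$ misses contributes $p^2$ to the first and $p$ to the second.
- A pair that $H$ meets contributes at least $p(1-p)$ to the first and $1-p$ to the second.
- A link in $C_a\cap C_b$ contributes $p$ to the first and $1$ to the second.

All other factors agree. Hence $\mu(H)\ge p^\kappa\mu_a(H^0)$, as required.

*Step 2: induction over rounds.* Let $\omega$ be a list of views with $k$ rounds remaining, and let $\omega H$ be the list after one more round with working links $H$. Let $U_k^a(\omega)$ be the expected output of agent $j_a$ when all remaining rounds are drawn independently from $\mu_a$. Let $D_k(\omega)$ be the expected value of $\Delta$ when they are drawn from $\mu$.

Under $\mu_e$ no message enters $A_e$. So $U_k^e$ does not depend on the views of the endpoints of $e$. We claim that, for all labels $a,b$,

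$$
|U_k^a(\omega)-U_k^b(\omega)|\le p^{-\kappa k}D_k(\omega). \tag{12}
$$

For $k=0$ this follows from the definition of $\Delta$. For $k\ge1$, take the path from Step 1. Let $e_l$ be the link in which $H^{l-1}$ and $H^l$ differ, and put $e_0=a$ and $e_{m+1}=b$.

For $1\le l\le m$, the lists $\omega H^{l-1}$ and $\omega H^l$ differ only at the endpoints of $e_l$. So $U_{k-1}^{e_l}$ takes the same value on both. Telescoping gives

$$
U_k^a(\omega)-U_k^b(\omega)=\mathsf E\sum_{l=0}^m\big[U_{k-1}^{e_l}(\omega H^l)-U_{k-1}^{e_{l+1}}(\omega H^l)\big].
$$

By the induction hypothesis and Step 1, the absolute value is at most

$$
p^{-\kappa(k-1)}\,\mathsf E\sum_{l=0}^mD_{k-1}(\omega H^l)\le p^{-\kappa k}\sum_H\mu(H)D_{k-1}(\omega H)=p^{-\kappa k}D_k(\omega).
$$

This proves (12).

Finally, let $e$ be a link at the agent where $\omega$ and $\hat\omega$ differ. Then $U_n^e(\omega)=U_n^e(\hat\omega)$. Applying (12) with labels $*$ and $e$ at both lists proves the lemma. ∎
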